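# Straggler-Resilient Nonlinear Iterations under Linear Storage: At Most Two per Round, and a Staircase Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Given enough workers, the PolyLin code performs any fixed number of linear iterations in one communication round. We ask how much of this survives for $x\leftarrow\phi(Ax+y)$, where $\phi$ is a coordinatewise, Lipschitz, non-affine function such as ReLU. Each of $P$ workers stores an arbitrary linear encoding of the dense $N\times N$ matrix $A$, of relative size $\gamma<1$, and $S$ workers straggle in each round. Messages have $N^{1+o(1)}$ bits. The $n$-th iterate must be computed with vanishing mean-square error as $N\to\infty$, with the other parameters fixed.

We prove that at least $\lceil n/2\rceil$ rounds are needed, and that $n$ rounds are needed if $\lambda=\gamma P/(S+1)$ is at most $1/2$. For $1\ll S\ll P$ and fixed $\lambda>1/2$ with $1/(2\lambda-1)$ not an integer, the optimal number of rounds is exactly $n-\lfloor n/(m+1)\rfloor$, where $m=\lceil 1/(2\lambda-1)\rceil$. A new block-triangular code attains this number. The lower bounds hold for Gaussian matrices and allow arbitrary computation at every node.

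## 1 Introduction

A distributed iterative method pays for every synchronization and for every slow machine. Haddadpour, Yang, Chaudhari, Cadambe and Grover [1] showed that, for linear iterations, one code can address both costs. Their algorithm, PolyLin, performs an even number $n$ of iterations in a single round. It needs responses from any $2q^{n/2}-1$ workers, each storing an $O(n/q)$ fraction of the matrix. So at any fixed storage fraction, a large enough cluster needs only one round, however many other workers straggle.

Many iterations apply a scalar function to each coordinate after the matrix product. Examples are the clipping in projected Jacobi, the shrinkage in iterative thresholding, and the activation of a recurrent network. We ask: *how many iterations can be coded into one round once this step is present?*

### Summary of Contributions

We work in the master-worker architecture of [1], with linear storage, messages of nearly linear size, and $N\to\infty$. The answer is governed by

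$$\lambda=\frac{\gamma P}{S+1},$$

the total storage divided by the cost of keeping $S+1$ copies of the matrix.

Theorem 2 gives lower bounds for every Lipschitz, non-affine $\phi$. No fixed number of workers allows more than two iterations per round, even without stragglers and even if each worker stores 99% of the matrix. If $\lambda\le 1/2$, not a single round can be saved.

Theorem 1 gives a code, *TriFuse*, that performs $m+1$ iterations in $m$ rounds. It replicates a block-triangular part of $A$ and protects the columns of $A$ with polynomial codes.

The two theorems meet when $1\ll S\ll P$ (Corollary 1). As $\lambda$ falls through $1,\frac34,\frac23,\frac58,\dots$, the optimal number of iterations per round descends the staircase $2,\frac32,\frac43,\frac54,\dots$, reaching $1$ at $\lambda=\frac12$.

The staircase has a combinatorial source. Call an entry of $A$ weak if at most $S$ workers can read it. The weak entries form a directed graph, and stragglers can make each edge of a walk in this graph cost a full round. The densest graph with no walk of $m$ edges is block triangular, and it omits a fraction $(m+1)/(2m)$ of the entries. Most of our work lies in showing that neither coding nor unrestricted messages can evade this argument.

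### Related Works

**1) Coded computing.** PolyLin builds on the matrix-chain codes of [2]. Converses for the recovery threshold of a product of two matrices appear in [3]. For neural networks, Dutta et al. [5] identify the activation as an obstacle and code each layer separately, in the manner of [4]. Kosaian et al. [6] learn codes that are approximate. Replication by a factor $S+1$ is familiar from gradient coding [7]. We know of no earlier converse showing that coding across nonlinear iterations must fail.

**2) Tensor parallelism.** Megatron-LM [8] splits one layer by rows and the next by columns, and so synchronizes once per two layers. This is the case $S=0$, $m=1$ of our scheme, and we borrow the idea. Delayed tensor parallelism (see [9]) relaxes synchronization by changing the function computed. Theorem 2(a) shows that, for our iteration, redundancy cannot improve on the rate of [8].

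**3) Round lower bounds.** Langberg et al. [10] treat chains of matrix-vector products in which each matrix is held by one player. The bounds of [11] concern algorithms that access a matrix only through products. Our workers have overlapping views and may compute anything, which is closer to the number-on-the-forehead model.

From Viola and Wigderson's bound for pointer jumping in that model [12], we take the idea of eliminating a message by running the protocol on many inputs that its sender cannot distinguish. We also use the convexity argument of [13], and Gaussian conditioning as in [14]. The new difficulties are that the views are arbitrary linear maps, the same matrix is used at every step, and we need the exact number of rounds.

## 2 Background

**The iteration:** For $A\in\mathbb R^{N\times N}$ and $x^{(0)},y\in\mathbb R^N$, let

$$x^{(k+1)}=\phi(Ax^{(k)}+y),\tag{1}$$

where the Lipschitz function $\phi:\mathbb R\to\mathbb R$ acts on each coordinate. When $\phi$ is the identity, this is the iteration of [1], with their $\mathbf{Qy}$ written as $y$.

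**Notation:** Norms are Euclidean for vectors and spectral for matrices. We write $\mathrm{pr}_V$ for orthogonal projection onto $V$, and $\langle v_1,v_2,\dots\rangle_{\rm sp}$ for a linear span. Constants $c,C$ and those in $O(\cdot)$ may depend on the fixed parameters of the problem. They never depend on $N$, on the storage maps, or on the sizes $t,T$ used in the appendices. Throughout, $N$ is sufficiently large.

**Gaussian facts:** A $\Lambda$-Lipschitz real function of a standard Gaussian vector has variance at most $\Lambda^2$. It deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2\Lambda^2)}$ [15]. We use four consequences, in which $F,F'$ are $O(1)$-Lipschitz functions of such a vector with values in $\mathbb R^N$.

- **(G1)** If $\mathbb EF=0$ and $R\succeq0$, then $\mathbb E\,F^\top RF=O(\operatorname{tr}R)$.
- **(G2)** If $\mathbb E\|F\|^2$ and $\mathbb E\|F'\|^2$ are $O(N)$ and $0<\tau\le1$, then $F^\top F'$ is within $\tau N$ of its mean, except with probability $Ce^{-c\tau^2N}$. (Apply concentration to $\|F\pm F'\|$.)
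- **(G3)** If $u\in\mathbb R^N$ is Gaussian with covariance of norm $O(1)$, and $\Lambda$ is a constant, then either $\|\mathbb Eu\|=O(\sqrt N)$ or $\Pr(\|u\|\le\Lambda\sqrt N)\le e^{-cN}$.
- **(G4)** A centered Gaussian matrix with covariance at most $\rho^2I/N$ has norm at most $3\rho$, except with probability $e^{-cN}$. (Its expected norm is at most $2\rho$, by Jensen's inequality and [16, Thm. 7.3.1].)

**Nonlinearity:** We use the assumption that $\phi$ is not affine only through the next lemma. Let $u=\mu+\zeta_*+\zeta_1+\dots+\zeta_k$, where the $\zeta$'s are independent centered real Gaussians. Let $\mathbb E_i$ denote averaging over $\zeta_i$. The top Hoeffding component of $\phi(u)$ in $\zeta_1,\dots,\zeta_k$ is

$$H=(\mathrm{id}-\mathbb E_1)\cdots(\mathrm{id}-\mathbb E_k)\,\mathbb E_*\,\phi(u).$$

It is an orthogonal projection of $\phi(u)$, so $\mathbb E[H\phi(u)]=\mathbb EH^2$.

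**Lemma 1.** *Let $\phi$ be Lipschitz and not affine. For all $k\ge1$ and $c,\Lambda>0$ there is $\kappa>0$ with the following property. If $|\mu|$ and all the variances are at most $\Lambda$, and $\zeta_1,\dots,\zeta_k$ have variance at least $c$, then $\mathbb EH^2\ge\kappa$.*

The proof is in Appendix A.

## 3 Setup and Baseline Algorithm

**Setup:** There are a master and $P$ workers. Offline, worker $i$ stores $L_i(A)$, where $L_i$ is a fixed linear map of rank at most $\gamma N^2$. These real numbers are stored exactly. The master stores nothing about $A$. Online, all nodes know $x^{(0)}$, $y$ and a shared random string.

In each round, every worker prepares a message of $B$ bits. It may be any measurable function of the worker's share, the public data, and everything the master has received in earlier rounds. Communication from the master is therefore free. In round $r$ the master receives the messages of a set $\mathcal K_r$ of $K=P-S$ workers, and the other messages are lost. We call $(\mathcal K_r)_r$ the *straggler pattern*. After $\ell$ rounds the master outputs $\hat x$.

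**Round complexity:** Fix $\phi,\gamma,P,K,n$. Let $\ell^*$ be the least $\ell$ for which, as $N\to\infty$, there are $\ell$-round protocols with $B=N^{1+o(1)}$ and

$$\|\hat x-x^{(n)}\|=o(\sqrt N)\quad\text{with probability at least }2/3.$$

This must hold for every straggler pattern and every input with $\|A\|\le1$ and $\|x^{(0)}\|,\|y\|\le2\sqrt N$.

**Baseline:** Split $A$ into $K$ row blocks and encode them with an MDS code [4]. Any $K$ workers then supply $Ax^{(k)}$, and the master applies $\phi$. Hence $\ell^*\le n$ whenever $\gamma>1/K$.

## 4 A new code for nonlinear iterations

Fix integers $m\ge1$ and $1\le q\le K$, and distinct reals $\xi_1,\dots,\xi_P$. Pad with zeros so that $mPq$ divides $N$. Divide the coordinates into $m$ equal *levels*, and each level into $P$ equal *cells*. The $j$-th cell of each level is *held* by workers $j,\dots,j+S+q-1$ (modulo $P$).

For a cell $Z$, split the column block $A_{\cdot,Z}$ into $q$ equal row blocks $A^{0}_Z,\dots,A^{q-1}_Z$, and put $p_Z(\xi)=\sum_jA^j_Z\xi^j$. The subscripts $\le k$ and $>k$ select coordinates by level.

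> **Algorithm 1: TriFuse**
>
> **Offline.** For each cell $Z$ that it holds, of level $k$, worker $i$ stores $A_{Z,\le k}$ and $p_Z(\xi_i)$.
>
> **Online, one phase.** For $r=0,\dots,m-1$:
>
> 1. The master broadcasts $x^{(r)}$, and the products $A_{\cdot,Z}x^{(r)}_Z$ for all cells $Z$ of level greater than $m-r$.
> 2. Worker $i$ returns $p_Z(\xi_i)x^{(r)}_Z$ for each of its cells.
> 3. For each of its cells of level $k\ge m-r$, it also computes
> $$x_Z^{(r+1)}=\phi\big(A_{Z,\le k}\,x^{(r)}_{\le k}+A_{Z,>k}\,x^{(r)}_{>k}+y_Z\big)$$
> and returns $p_Z(\xi_i)x_Z^{(r+1)}$.
> 4. The master interpolates, cell by cell.
>
> The master forms $x^{(m+1)}$, which starts the next phase.

**Theorem 1.** *Let $\phi$ be Lipschitz, and suppose that*

$$\gamma>\frac{S+q}{P}\Big(\frac{m+1}{2m}+\frac1q\Big).$$

*Then TriFuse computes $x^{(n)}$ to error $1/N$ in $n-\lfloor n/(m+1)\rfloor$ rounds, with $B=O(N\log N)$. This holds for every straggler pattern and all inputs allowed in Section 3.*

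*Proof.* A worker holds $S+q$ cells of each level. Its uncoded rows occupy $\frac{S+q}{P}\cdot\frac{m+1}{2m}N^2$ numbers, and its coded columns occupy $\frac{S+q}{Pq}N^2$. The strict inequality absorbs the padding.

At least $q$ holders of each cell respond, so every interpolation succeeds. Step 2 gives the master $Ax^{(r)}$, and hence $x^{(r+1)}$. Step 3 is possible because $A_{Z,>k}x^{(r)}_{>k}$ is a sum of pieces of the products broadcast in Step 1. It supplies exactly the products needed in the next Step 1.

When $r=m-1$, Step 3 covers every cell, so the master obtains $Ax^{(m)}$ and then $x^{(m+1)}$. Thus $\ell$ rounds perform $\ell+\lfloor\ell/m\rfloor$ iterations, which gives the stated count.

Each message consists of $O(N)$ numbers of size $O(\sqrt N)$. All steps have Lipschitz constants independent of $N$. Rounding to multiples of $N^{-2}$ therefore causes total error $O(N^{-3/2})$. ∎

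## 5 Trade-off Between Storage, Stragglers and Rounds

**Theorem 2.** *Let $\phi$ be Lipschitz and not affine. Fix $\gamma\in(0,1)$, $P$, $K$, $n$ and $\rho>0$. Let $\ell_0$ be any one of the following.*

- *(a) $\ell_0=\lceil n/2\rceil$.*
- *(b) $\ell_0=n$, provided that $n\ge2$ and $\lambda<\frac{n}{2(n-1)}$.*
- *(c) $\ell_0=n-\lfloor n/(m+1)\rfloor$, provided that $m\ge2$ and $\lambda+6\sqrt\gamma\le\frac{m}{2(m-1)}$.*

*Then there is $\epsilon>0$ such that the following holds for all large $N$. Let $A$ have independent $\mathcal N(0,\rho^2/N)$ entries, let $x^{(0)}$ be an independent standard Gaussian vector, and fix $y$ with $\|y\|\le2\sqrt N$. For any linear storage maps of rank at most $\gamma N^2$, there is a straggler pattern under which every protocol with fewer than $\ell_0$ rounds and $B\le N^{1+(10K)^{-n}}$ satisfies*

$$\Pr\big(\|\hat x-x^{(n)}\|\le\epsilon\sqrt N\big)\le e^{-\sqrt N}.$$

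*In particular, taking $\rho=1/3$ gives $\ell^*\ge\ell_0$.*

**Corollary 1.** *Let $\phi$ be Lipschitz and not affine. Fix $\lambda>0$ and put $\gamma=\lambda(S+1)/P$. Suppose that $S$ and $P/S$ are large enough in terms of $\lambda$. Then, for every $n$,*

$$\ell^*=\begin{cases}n,&\lambda\le\frac12,\\[2pt] n-\lfloor n/(m+1)\rfloor,&\frac{m+1}{2m}<\lambda<\frac{m}{2(m-1)}\ \text{ for an integer } m\ge2,\\[2pt] \lceil n/2\rceil,&\lambda>1.\end{cases}$$

*Proof.* The lower bounds are Theorem 2, since $\gamma$ is small. The first upper bound is the baseline, since $\gamma K>1$. For the others, use Theorem 1 with $q=\lceil\sqrt S\rceil$, taking $m=1$ in the last case. Its hypothesis becomes $\lambda>\frac{m+1}{2m}+O(S^{-1/2})$. ∎

**Table 1:** Costs of $n$ iterations.

| Strategy | Function $\phi$ | Stragglers | Storage fraction | Rounds |
|---|---|---|---|---|
| PolyLin [1] | identity | $S$ | $O(nK^{-2/n})$ | $1$ |
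| MDS baseline [4] | Lipschitz | $S$ | $1/K$ | $n$ |
| Row-column split [8] | Lipschitz | $0$ | $2/P$ | $\lceil n/2\rceil$ |
| TriFuse | Lipschitz | $S$ | $\frac{S+q}{P}\big(\frac{m+1}{2m}+\frac1q\big)$ | $n-\lfloor\frac n{m+1}\rfloor$ |

**Scope:** The error floor $\epsilon$ depends on $P$, so Theorem 2 does not rule out reaching a fixed accuracy by adding workers. The task is to reproduce the iterate, as PolyLin does, and we make no claim about other ways to find a fixed point. The hard matrices are dense and nonsymmetric. Nonlinear storage, and the breakpoints $\lambda=\frac{m+1}{2m}$ in Corollary 1, are not settled here.

### 5.1 Schedules and the proof of Theorem 2

Let $\mathcal H_i=\ker L_i$, and let $\Pi_i$ be the orthogonal projection onto it in the Frobenius inner product. Given constants $\nu,\eta\in(0,1)$, we use two terms.

- The entry $(a,b)$ is *hidden* from worker $i$ if $\|\Pi_i(e_ae_b^\top)\|_F^2\ge\nu$.
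- Worker $i$ *misses row $a$ on $J\subseteq[N]$* if at least $\eta N$ of the entries $(a,b)$ with $b\in J$ are hidden from it.

A *schedule* is a sequence $(\mathcal K_r,s_r,J_r)_{r=1}^{\ell}$ with $|\mathcal K_r|=K$, $s_r\in\{1,2\}$ and $|J_r|\ge\eta N$. We put $J_0=[N]$ and require the following of each $i\in\mathcal K_r$.

- If $s_r=1$, then $i$ misses every row of $J_r$ on $J_{r-1}$.
- If $s_r=2$, then either $i$ misses every row of $J_r$ on $[N]$ (*row type*), or $i$ misses at least $\eta N$ rows on $J_{r-1}$ (*column type*).

The *length* of the schedule is $\sum_rs_r$. Informally, round $r$ advances the master by at most $s_r$ iterations, and $J_r$ records the coordinates where the obstruction then lies.

**Lemma 2.** *In each case of Theorem 2 there are constants $\nu,\eta$ such that every choice of storage maps admits a schedule with $\ell_0-1$ rounds and length at most $n-1$.*

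**Lemma 3.** *Fix $\nu,\eta$. If there is a schedule with $\ell$ rounds and length at most $n-1$, then the probability bound of Theorem 2 holds for $\ell$-round protocols under the pattern $(\mathcal K_r)$.*

Theorem 2 follows from the two lemmas. Lemma 2 is proved in Appendix B, and Lemma 3 in Appendices C and D.

The idea of Lemma 3 is to run the protocol on a grid of $t^K$ matrices whose $i$-th axis lies in $\mathcal H_i$. Each worker sees only $t^{K-1}$ different inputs, so all messages of the round can be guessed at low cost. The nonlinearity, however, produces $\Omega(t^K)$ new directions, on which the action of the matrix is still unknown.

## References

[1] F. Haddadpour, Y. Yang, M. Chaudhari, V. R. Cadambe, P. Grover. Straggler-resilient and communication-efficient distributed iterative linear solver. arXiv:1806.06140.

[2] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, P. Grover. On the optimal recovery threshold of coded matrix multiplication. arXiv:1801.10292.

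[3] Q. Yu, M. A. Maddah-Ali, A. S. Avestimehr. Straggler mitigation in distributed matrix multiplication: fundamental limits and optimal coding. arXiv:1801.07487.

[4] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory*, 2018.

[5] S. Dutta, Z. Bai, H. Jeong, T. M. Low, P. Grover. A unified coded deep neural network training strategy based on generalized PolyDot codes for matrix multiplication. arXiv:1811.10751.

[6] J. Kosaian, K. V. Rashmi, S. Venkataraman. Learning a code: machine learning for approximate non-linear coded computation. arXiv:1806.01259.

[7] R. Tandon, Q. Lei, A. G. Dimakis, N. Karampatziakis. Gradient coding: avoiding stragglers in distributed learning. *ICML*, 2017.

[8] M. Shoeybi et al. Megatron-LM: training multi-billion parameter language models using model parallelism. arXiv:1909.08053.

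[9] E. de Reynal. Affinity-aware sharding for delayed tensor parallelism. arXiv:2609.13846.

[10] M. Langberg, S. Li, S. V. Mani Jayaraman, A. Rudra. Topology dependent bounds for FAQs. arXiv:2003.05575.

[11] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[12] E. Viola, A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 2009.

[13] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

[14] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[15] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

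## Appendix A: Proof of Lemma 1

The quantity $\mathbb EH^2$ is continuous in $\mu$ and the variances. By compactness, it suffices to show that it is never zero.

If it is zero, then $H$ vanishes identically, by continuity. Put $\psi(s)=\mathbb E\phi(\mu+\zeta_*+s)$. Then $\psi(s_1+\dots+s_k)$ is a sum of functions that each omit a variable. Hence the $k$-th difference $\Delta_h^k\psi$ vanishes for every step $h$.

So the bounded continuous function $\Delta_h^k\phi$ has zero convolution with a Gaussian, and is itself zero. Thus $\phi$ is a polynomial on every arithmetic progression. Being Lipschitz, it is affine on each of them. Therefore $\Delta_h^2\phi=0$ for all $h$, and $\phi$ is affine, a contradiction. ∎

## Appendix B: Proof of Lemma 2

Put $\ell=\ell_0-1$. We may assume $\ell\ge1$. We choose $\nu$ small enough for the strict inequalities below.

The numbers $1-\|\Pi_i(e_ae_b^\top)\|_F^2$ are nonnegative and sum to $\operatorname{rank}L_i$. So at most $\gamma N^2/(1-\nu)$ entries are not hidden from worker $i$. Counting by rows also gives:

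$(\ast)$ If at least $2\eta N^2$ entries in the columns $J$ are hidden from $i$, then $i$ misses at least $\eta N$ rows on $J$.

**Case (a).** Take any sets $\mathcal K_r$, all $s_r=2$, and all $J_r=[N]$. By $(\ast)$, every worker is of column type when $\eta$ is small. The length is $2\ell\le n-1$.

**Cases (b) and (c).** In (b), take all $s_r=1$. In (c), take $s_r=2$ when $m\mid r$, and $s_r=1$ otherwise. The length is $\ell$ in (b) and $\ell+\lfloor\ell/m\rfloor$ in (c), and both are at most $n-1$.

Call $(a,b)$ *weak* if it is hidden from at least $K$ workers. Any other entry is unhidden for at least $S+1$ workers. So at most $\lambda N^2/(1-\nu)$ entries are not weak.

Call a row or column *open* for $i$ if at least $\nu N$ of its entries are hidden from $i$. At most $\gamma N/(1-\nu)^2$ rows are not open for $i$, and likewise for columns. Call $(a,b)$ *blocked* if, for at least $S+1$ workers, neither row $a$ nor column $b$ is open. There are at most $\lambda\gamma N^2/(1-\nu)^4$ blocked pairs.

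A *chain* is a sequence $(b_0,\dots,b_\ell)$ in which $(b_r,b_{r-1})$ is weak when $s_r=1$ and unblocked when $s_r=2$. We show that there are $\Omega(N^{\ell+1})$ chains, and then extract a schedule.

*Peeling.* Suppose that $Y_0\times Y_0$ contains at least $\big(\frac{k-1}{2k}+2d\big)N^2$ weak pairs, where $d>0$. Let $Y_j$ consist of those $a\in Y_0$ for which $(a,b)$ is weak for at least $dN$ elements $b\in Y_{j-1}$. These sets decrease with $j$. The weak pairs in $Y_0\times Y_0$ fall into three classes.

- At most $|Y_k|N$ have $a\in Y_k$.
- At most $dN^2$ have $a\in Y_{j-1}\setminus Y_j$ and $b\in Y_{j-1}$ for some $j\le k$.
- The others have $b$ in an earlier layer than $a$, among the $k$ layers $Y_{j-1}\setminus Y_j$. There are at most $\frac{k-1}{2k}N^2$ such pairs.

Hence $|Y_k|\ge dN$.

*Chains in (b).* Take $k=n-1$ and $Y_0=[N]$. Since $1-\lambda>\frac{k-1}{2k}$, peeling applies with a constant $d>0$. Choosing $b_r\in Y_r$ backwards gives at least $(dN)^{\ell+1}$ chains.

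*Chains in (c).* Take $k=m-1$ and $d=\sqrt{2\gamma}$. Here $\lambda<1$, so at most $\gamma N^2$ pairs are blocked. Let $Y_0$ be the set of rows that lie in at most $dN/2$ blocked pairs. It omits at most $2\gamma N/d$ rows. Therefore $Y_0\times Y_0$ contains at least

$$\Big(1-\frac{\lambda}{1-\nu}-\frac{4\gamma}d\Big)N^2\ \ge\ \Big(\frac{k-1}{2k}+2d\Big)N^2$$

weak pairs, because $2d+4\gamma/d=4\sqrt{2\gamma}<6\sqrt\gamma$. So $|Y_k|\ge dN$, and every $a\in Y_0$ has at least $dN/2$ unblocked partners $b\in Y_k$. Choosing $b_r\in Y_{r\bmod m}$ backwards gives at least $(dN/2)^{\ell+1}$ chains.

*From chains to a schedule.* Label each step of a chain by $K$ workers that witness it. When $s_r=2$, also record for each worker whether the row or the column is open. There are boundedly many labels, so some $\alpha N^{\ell+1}$ chains share one label sequence, with $\alpha>0$ constant. This sequence defines the sets $\mathcal K_r$.

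Let $J_r$ be the set of $a$ such that the $r$-th label witnesses $(a,b)$ for at least $\alpha N/(2\ell)$ elements $b\in J_{r-1}$. For each $r$, at most $\alpha N^{\ell+1}/(2\ell)$ of our chains first leave these sets at step $r$. So half of them never leave, and $|J_r|\ge\alpha N/2$.

Take $\eta=\alpha\nu/(4\ell)$. The requirements for $s_r=1$ and for row type now hold by definition. A worker labelled by columns has at least $\alpha N/(2\ell)$ open columns in $J_{r-1}$, so it is of column type by $(\ast)$. ∎

## Appendix C: Fresh vectors

Add $K$ *idle* workers, which store nothing and send nothing. Every entry is hidden from them. We can extend a schedule by rounds in which only the idle workers respond, with $s_r=1$ and $J_r=[N]$. So in Lemma 3 we assume that the length is exactly $n-1$, and hence $\ell\le n-1$.

Put $\mathcal H_0=\mathbb R^{N\times N}$ and $\sigma^2=\rho^2/((\ell+1)(K+1))$. For a subspace $U\subseteq\mathbb R^N$, let

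$$\mathcal H_i(U)=\{X\in\mathcal H_i:XU=0\}.$$

A random matrix $X$ is an *$(i,U)$-Gaussian* if it is a fixed element of $\mathcal H_i$ plus $X^\circ$, where $X^\circ$ is $\sigma N^{-1/2}$ times a standard Gaussian element of $\mathcal H_i(U)$.

Suppose we reveal the products of several independent $(i,U)$-Gaussians with a vector $v$ that is determined by earlier revelations. Conditionally, they become independent $(i,U+\langle v\rangle_{\rm sp})$-Gaussians.

Define the symmetric matrix $Q_{i,a}(U)$ by

$$\operatorname{Var}\,(Xv)_a=\sigma^2\,v^\top Q_{i,a}(U)\,v/N.$$

It has three immediate properties.

- If $U\subseteq U'$, then $0\preceq Q_{i,a}(U')\preceq Q_{i,a}(U)\preceq\mathrm{pr}_{U^\perp}$.
- The entry $(a,b)$ is hidden from $i$ exactly when $Q_{i,a}(0)_{bb}\ge\nu$.
- $\sum_a\operatorname{tr}Q_{i,a}(U)=\dim\mathcal H_i(U)$, which drops by at most $N$ when $U$ gains a dimension.

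Summing over all $P+K$ workers and all rows, put

$$R(U)=\frac1N\sum_{i,a}\big(Q_{i,a}(0)-Q_{i,a}(U)\big).$$

Then $R$ is increasing in $U$, satisfies $0\preceq R(U)\preceq(P+K)I$, and obeys

$$\operatorname{tr}\big(R(U')-R(U)\big)\le(P+K)(\dim U'-\dim U).\tag{2}$$

Let $\mathcal M(J)$ be the set of pairs $(i,a)$ such that $i$ misses row $a$ on $J$. A vector $v$ is *$(J,c)$-fresh over $U$* if

$$v^\top Q_{i,a}(U)v\ge cN\quad\text{for all but at most }\eta N/4\text{ pairs }(i,a)\in\mathcal M(J).$$

A list is fresh over $U$ if each member is fresh over the span of $U$ and its predecessors. When $|J|\ge\eta N$, the idle workers miss every row on $J$. Freshness then implies

$$\|\mathrm{pr}_{U^\perp}v\|^2\ge cN.\tag{3}$$

**Lemma 4.** *For all $c,\Lambda>0$ there is $c'>0$ such that the following holds. Let $|\mathcal I|=k\le K$ and $|J|\ge\eta N$, and let $t^k$ and $\dim U$ be at most $N^{1/10}$. Let $\omega_0$ and $\omega_{i,j}$, for $i\in\mathcal I$ and $j\in[t]$, be disjoint blocks of a standard Gaussian vector $\omega$. For $g\in[t]^{\mathcal I}$, let*

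$$u_g=\mu_g+\zeta_{g,*}+\zeta_{g,0}+\sum_{i\in\mathcal I}\zeta_{g,i}\in\mathbb R^N,$$

*where $\mu_g$ is fixed and each $\zeta$ is a $\Lambda$-Lipschitz linear function of $\omega$. Assume, for each $g$, that:*

1. *$\zeta_{g,0}$ depends only on $\omega_0$, each $\zeta_{g,i}$ depends only on $\omega_{i,g_i}$, and $\zeta_{g,*}$ depends on none of these $k+1$ blocks;*
2. *the coordinates of $\zeta_{g,0}$ are independent and have variance at least $c$;*
3. *at all but $\eta N/4$ coordinates in $J$, every $\zeta_{g,i}$ has variance at least $c$.*

*Then, except with probability $\exp(-c'Nt^{-2k})$, either some $\|u_g\|>\Lambda\sqrt N$, or at least $c't^k$ of the vectors $v_g=\phi(u_g)$ form a $(J,c')$-fresh list over $U$.*

*Proof.* By (G3) we may assume that all $\|\mu_g\|=O(\sqrt N)$. Let $w_{g,b}$ be the top Hoeffding component of $v_{g,b}$ in the $b$-th coordinates of $\zeta_{g,0}$ and of the $\zeta_{g,i}$. The vector $w_g$ is centered and $O(1)$-Lipschitz in $\omega$.

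If $g_i\ne g'_i$, then $w_g$ averages to zero over $\omega_{i,g_i}$, and $w_{g'}$ does not depend on that block. Hence $\mathbb E\,w_g^\top w_{g'}=0$ for $g\ne g'$.

If $b\ne b'$, averaging over the $b$-th coordinate of $\zeta_{g,0}$ gives $\mathbb E\,w_{g,b}v_{g,b'}=0$. Also $\mathbb E\,w_{g,b}v_{g,b}=\mathbb E\,w_{g,b}^2\ge0$. All but $\eta N/4$ coordinates of $\mu_g$ are $O(1)$. So by Lemma 1, $\mathbb E\,w_{g,b}^2\ge\kappa$ for all but $\eta N/2$ coordinates $b\in J$. For $(i,a)\in\mathcal M(J)$, it follows that

$$\mathbb E\,w_g^\top Q_{i,a}(0)v_g\ge\nu\kappa\eta N/2=:3c_1N.$$

By (G1) and (2), $\mathbb E\,w_g^\top R(U)w_g=O(\dim U)=o(N)$.

Let $\tau>0$ be a small constant. Apply (G2) and a union bound over polynomially many events. Outside an event of the stated probability, the following hold for all $g\ne g'$ and $(i,a)\in\mathcal M(J)$:

$$\|w_g\|^2,\|v_g\|^2\le C_1N,\qquad|w_g^\top w_{g'}|\le Nt^{-k},$$

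$$w_g^\top Q_{i,a}(0)v_g\ge2c_1N,\qquad w_g^\top R(U)w_g\le\tau N.$$

Bounding the row sums of the Gram matrix gives $\sum_gw_gw_g^\top\preceq(C_1+1)NI$.

We build the list greedily. Suppose that fewer than $c't^k$ vectors have been chosen, and let $U'$ be their span with $U$. By (2),

$$t^{-k}\sum_gw_g^\top\big(R(U')-R(U)\big)w_g\le(C_1+1)(P+K)c'N\le\tau N$$

when $c'$ is small. So some $g$ has $w_g^\top R(U')w_g\le2\tau N$.

Write $\Delta_{i,a}=Q_{i,a}(0)-Q_{i,a}(U')$, so that $0\preceq\Delta_{i,a}\preceq I$. By Markov's inequality, all but $\eta N/4$ pairs satisfy $w_g^\top\Delta_{i,a}w_g\le8\tau N/\eta$. For these pairs, Cauchy–Schwarz gives

$$|w_g^\top\Delta_{i,a}v_g|\le\sqrt{8\tau C_1/\eta}\,N\le c_1N,$$

by the choice of $\tau$. Those of them in $\mathcal M(J)$ therefore satisfy $w_g^\top Q_{i,a}(U')v_g\ge c_1N$. A second use of Cauchy–Schwarz gives $v_g^\top Q_{i,a}(U')v_g\ge c_1^2N/C_1$.

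Thus $v_g$ is fresh over $U'$. By (3) it has not been chosen before, and we append it. ∎

## Appendix D: Proof of Lemma 3

### D.1 Experiments

Put $\mathcal K_{\ell+1}=\emptyset$ and write

$$A=A_0+\sum_{r=1}^{\ell+1}W_r,\qquad W_r=\Xi_{r,0}+\sum_{i\in\mathcal K_r}\Xi_{r,i}.$$

Here the $\Xi_{r,i}$ are independent centered $(i,0)$-Gaussians. The matrix $A_0$ is an independent centered Gaussian that supplies the remaining covariance, which is positive semidefinite by the choice of $\sigma$.

Fix the shared random string, $x^{(0)}$ and $A_0$. By (G2) and (G4), at a cost of $e^{-cN}$ in probability, we may assume that:

- $\|A_0\|\le3\rho$ and $\|x^{(0)}\|\le2\sqrt N$;
- $x^{(0)}$ is $([N],c_0)$-fresh over $0$, where $c_0=\nu\eta/2$.

Define

$$d_r=(10K)^{\ell-r},\qquad\beta=N^{1/(10d_0)},\qquad t_r=\lceil\beta^{3d_r}\rceil,\qquad T_r=(t_1\cdots t_r)^K.$$

Then $B\le N\beta$ and $T_\ell=O(N^{0.04})$. So all size conditions of Lemma 4 will hold below.

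An *experiment at stage $r$*, for $0\le r\le\ell$, consists of the following.

- A subspace $U$ of dimension at most $2rT_r$.
- Independent $(i,U)$-Gaussians $\Xi_{r',i}$, for $r'>r$ and $i\in\{0\}\cup\mathcal K_{r'}$.
- *Branches* $h=1,\dots,T$, where $T\le T_r$. Each has a fixed matrix $D_h$, a fixed vector $v_h$, and a fixed transcript $\pi_h$ of $r$ rounds.

We require that $\|D_h\|\le3\rho(1+r(K+1))$, that $\|v_h\|\le\Lambda_r\sqrt N$, and that $v_1,\dots,v_T$ is $(J_r,c_r)$-fresh over $U$. The constant $c_r$ comes from Lemma 5 below. We take $\Lambda_0=2$. The constant $\Lambda_r$ is large enough to bound the result of $s_r$ iterations from a vector allowed at stage $r-1$, with any matrix of norm at most $3\rho(1+(\ell+1)(K+1))$.

Branch $h$ has the matrix $A_h=D_h+\sum_{r'>r}W_{r'}$. Resume the protocol from $\pi_h$, with the workers holding their shares of $A_h$. The transcript need not be consistent with $A_h$. The branch *succeeds* if the output is within $\epsilon\sqrt N$ of the result of $n-s_1-\dots-s_r$ iterations of (1) with matrix $A_h$, started at $v_h$.

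The experiment *succeeds* if all branches succeed and every $\Xi_{r',i}$ has norm at most $3\rho$. We will prove, for a suitable constant $\epsilon$, that

$$\Pr(\text{an experiment at stage }r\text{ succeeds})\le\exp(-\beta^{-d_r}NT).\tag{4}$$

The actual run is a stage-$0$ experiment with one branch. So (4) and (G4) bound its probability of being accurate by $e^{-N^{0.9}}+e^{-cN}$, which proves Lemma 3.

### D.2 One round multiplies the fresh vectors

Take an experiment at stage $r-1$, and write $t=t_r$ and $G=\Xi_{r,0}$. Replace each $\Xi_{r,i}$, for $i\in\mathcal K_r$, by $t$ independent copies $X_{i,1},\dots,X_{i,t}$. For $g\in[t]^{\mathcal K_r}$, put

$$A_{h,g}=D_h+G+\sum_{i\in\mathcal K_r}X_{i,g_i}+\sum_{r'>r}W_{r'}.$$

Let $z_{h,g}$ and $v'_{h,g}$ be the results of $s_r-1$ and $s_r$ iterations with this matrix, started at $v_h$. Let $U^+$ be the span of $U$, all $v_h$ and all $z_{h,g}$. Its dimension is at most $2rT_r$.

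**Lemma 5.** *There is a constant $c_r>0$ such that, except with probability $\exp(-c_rNTt^{-2K})$, one of the following holds. Either one of the matrices $G$, $X_{i,j}$, $\Xi_{r',i}$ with $r'>r$ has norm above $3\rho$, or at least $c_rTt^K$ of the $v'_{h,g}$ form a $(J_r,c_r)$-fresh list over $U^+$.*

*Proof.* Condition on all $\Xi_{r',i}$ with $r'>r$. We reveal products of $G$ and the $X_{i,j}$ in steps, one branch at a time.

If all the matrices have norm at most $3\rho$, every argument of $\phi$ has norm at most $\Lambda\sqrt N$, for a constant $\Lambda$. We say that a step *fails* if the arguments it reveals obey this bound, but its stated goal is not met. This event is determined at the end of the step. We show that each step fails with conditional probability at most $\exp(-cNt^{-2K})$.

**Case $s_r=1$.** Here $U^+$ is fixed. Step $h$ reveals the products with $v_h$. Before it, the matrices are known on $U+\langle v_1,\dots,v_{h-1}\rangle_{\rm sp}$.

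Apply Lemma 4 to $u_g=A_{h,g}v_h+y$, with $J=J_r$ and

$$\zeta_{g,0}=G^\circ v_h,\qquad\zeta_{g,i}=X_{i,g_i}^\circ v_h,\qquad\zeta_{g,*}=0.$$

As the subspace, use the span of $U^+$ and the vectors already listed. Condition 2 follows from (3). Condition 3 follows from the freshness of $v_h$, because $\mathcal K_r\times J_r\subseteq\mathcal M(J_{r-1})$. The goal of the step is to extend the list by $c't^K$ vectors, and Lemma 4 bounds its failure probability.

**Case $s_r=2$, first pass.** Step $h$ again reveals the products with $v_h$. Let $V_h$ be the span of $U$, of $v_1,\dots,v_T$, and of all $z_{h',g}$ with $h'<h$. It is known before the step. The goal is that all $\|z_{h,g}\|=O(\sqrt N)$ and that the following hold.

- (i) Each $z_{h,g}$ is $([N],c)$-fresh over $V_h$.
- (ii) There are mutually orthogonal subspaces $E_X\subseteq V_h^\perp$, one for $X=G$ and one for each $X=X_{i,j}$ with $i$ of column type. They satisfy $\|\mathrm{pr}_{E_X}z_{h,g}\|^2\ge cN$ whenever $X$ is a summand of $A_{h,g}$.

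By (G3) we may assume that the conditional means of the arguments have norm $O(\sqrt N)$. Then (i) follows from Lemma 4, applied to each $g$ separately with $\mathcal I=\emptyset$, $J=[N]$ and $\zeta_0=G^\circ v_h$.

For (ii), work conditionally on the past. For each $g$ that uses $X$, put

$$f_{X,g}=\mathbb E[z_{h,g}\mid X]-\mathbb Ez_{h,g}.$$

This is a centered $O(1)$-Lipschitz function of $X^\circ v_h$. At least $3\eta N/4$ coordinates of $X^\circ v_h$ have variance bounded below by a constant. For $G$ this follows from (3), and for the other matrices from freshness and the definition of column type.

Lemma 1 with $k=1$ now gives $\mathbb E\,f_{X,g}^\top z_{h,g}\ge2c_2N$ for a constant $c_2>0$. By (G2), except with probability $e^{-cN}$, we have $f_{X,g}^\top z_{h,g}\ge c_2N$ and $\|f_{X,g}\|,\|z_{h,g}\|=O(\sqrt N)$.

Order the matrices $X$. Let $Y_X$ be the span of $V_h$ and all $f_{X',g'}$ with $X'$ before $X$. It is independent of $X$ and has dimension $o(N)$. By (G1) and (G2), for any small constant $\tau$, we have $\|\mathrm{pr}_{Y_X}f_{X,g}\|^2\le\tau N$ except with probability $e^{-cN}$.

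Let $E_X$ be spanned by the vectors $\mathrm{pr}_{Y_X^\perp}f_{X,g}$. These subspaces are orthogonal to each other and to $V_h$. For small $\tau$, the vector $\mathrm{pr}_{Y_X^\perp}f_{X,g}\in E_X$ has inner product at least $c_2N/2$ with $z_{h,g}$, and has norm $O(\sqrt N)$. This proves (ii).

**Case $s_r=2$, second pass.** Now $U^+$ is known. Step $h$ reveals the products with all $z_{h,g}$. Before it, the matrices are known exactly on $V_h$. The step has no goal unless branch $h$ met its first-pass goal, so suppose that it did.

Put $E_X=0$ for the matrices $X=X_{i,j}$ of row type. The restrictions of $G^\circ$ to mutually orthogonal subspaces of $V_h^\perp$ are independent. Let the block $\omega_0$ generate $G^\circ$ on $E_G$. Let $\omega_{i,j}$ generate both $X_{i,j}^\circ$ and $G^\circ$ on $E_{X_{i,j}}$.

Apply Lemma 4 to $u_g=A_{h,g}z_{h,g}+y$, with $J=J_r$ and

$$\zeta_{g,0}=G^\circ\,\mathrm{pr}_{E_G}z_{h,g},\qquad\zeta_{g,i}=G^\circ\,\mathrm{pr}_{E_{X_{i,g_i}}}z_{h,g}+X_{i,g_i}^\circ z_{h,g}.$$

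The term $\zeta_{g,*}$ is $G^\circ$ applied to the remaining component of $z_{h,g}$, so Condition 1 holds. Condition 2 follows from (ii). For a worker of column type, (ii) bounds the variance of $\zeta_{g,i}$ from below at every coordinate. For the workers of row type, (i) does so at all but $\eta N/4$ coordinates of $J_r$. Thus Condition 3 holds. As before, the goal is to extend the list by $c't^K$ vectors.

**Conclusion.** There are at most $2T$ steps. The probability that at least $T/2$ of them fail is at most $4^T\exp(-cNt^{-2K}T/2)$. Otherwise, if the norm bounds hold, at least $T/2$ branches each contribute $c't^K$ vectors to the list. ∎

### D.3 Proof of (4)

We use downward induction on the stage.

**Stage $\ell$.** One iteration remains, and the output $\hat x_h$ is fixed by $\pi_h$. Reveal $u_h=A_hv_h+y$ for $h=1,\dots,T$ in order. By (3), conditionally on the past, $u_h$ has independent Gaussian coordinates whose variances are bounded above and below by constants.

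Success requires $\|u_h\|=O(\sqrt N)$, so by (G3) we may assume $\|\mathbb Eu_h\|=O(\sqrt N)$. At least half of the coordinates then have bounded mean. Lemma 1 with $k=1$ gives

$$\mathbb E\|\phi(u_h)-\hat x_h\|^2\ge\sum_b\operatorname{Var}\phi(u_{h,b})\ge\kappa N/2.$$

Set $\epsilon=\sqrt\kappa/2$. By Gaussian concentration of $\|\phi(u_h)-\hat x_h\|$, each branch is accurate and obeys the bound on $\|u_h\|$ with conditional probability at most $e^{-cN}$. So the experiment succeeds with probability at most $e^{-cNT}$, which implies (4). The constants $c_r$ and $\Lambda_r$ did not depend on $\epsilon$.

**From stage $r$ to stage $r-1$.** Let a stage-$(r-1)$ experiment succeed with probability $p$, and form the copies of Section D.2. Let $\mathcal E$ be the event that it succeeds for every choice $g$ of copies. Jensen's inequality, applied once for each $i\in\mathcal K_r$, gives

$$\Pr(\mathcal E)\ge p^{t^K}.$$

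Since $X_{i,j}\in\ker L_i$, the round-$r$ message of worker $i$ on the input $A_{h,g}$ does not depend on $g_i$. So the collection of all round-$r$ messages, over all $h$ and $g$, has at most $2^{KBTt^{K-1}}$ possible values.

Fix one such value. Reveal $G$ and all $X_{i,j}$. Then reveal the products of the later matrices with the $v_h$, followed by their products with the $z_{h,g}$. This determines $U^+$, all $v'_{h,g}$, and whether the list of Lemma 5 exists. If it exists, choose one. Conditionally, the later matrices are independent $(i,U^+)$-Gaussians.

Form a stage-$r$ experiment whose branches are the listed pairs $(h,g)$. Branch $(h,g)$ has the matrix $D_h+G+\sum_iX_{i,g_i}$ and the vector $v'_{h,g}$. Its transcript is $\pi_h$ extended by the fixed messages. If these data violate the required norm bounds, then $\mathcal E$ is impossible. Otherwise, whenever $\mathcal E$ occurs and the messages take the fixed value, this experiment succeeds.

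Sum over the values of the messages, and use Lemma 5 and the induction hypothesis:

$$p^{t^K}\le\exp(-c_rNTt^{-2K})+2^{KBTt^{K-1}}\exp\big(-c_r\beta^{-d_r}NTt^K\big).$$

We have $B\le N\beta$ and $\beta^{-d_r}t\ge\beta^2$, so the last term is at most $e^{-NT}$. Hence $p\le\exp(-cNTt^{-3K})$. Finally,

$$t^{3K}=O(\beta^{9Kd_r})=o(\beta^{d_{r-1}}),$$

which gives (4) at stage $r-1$. This completes the proof of Lemma 3, and of Theorem 2. ∎
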